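\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}

\newcommand{\N}{\mathsf{N}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\tM}{\widetilde{\mathbf{M}}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RD}{\mathcal{RD}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{A Short Entropy Proof of the Coset-Code Inner Bound\\ for Multiple Descriptions Source Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study multiple descriptions coding of a finite-alphabet memoryless source with bounded distortion functions. Shirani and Pradhan gave an inner bound based on Sperner Set Coding (SSC) and extended it with coset codes, so that decoders may recover sums of codewords. After correcting some indexing slips in the statements, we derive both bounds from one inequality on the entropy of random linear hashes. It serves as both the covering lemma and the packing lemma, for any number of descriptions and sums. No typical sets or case analysis are needed. When the families of decoders attached to a sum and to its terms are pairwise disjoint, we need covering bounds only for linearly independent combinations of the terms. A counterexample shows that this relaxation is invalid for general families. Finally, we give a short proof, on a three-descriptions example of Shirani and Pradhan, that the relaxed region is strictly larger than the closed SSC region.
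\end{abstract}

\section{Introduction}

In multiple-descriptions (MD) source coding, a source is compressed into $l$ messages, any of which may be lost. Every nonempty set of messages defines a decoder with its own distortion requirement, and one asks which rate-distortion (RD) vectors are achievable. For two descriptions, El Gamal and Cover \cite{EGC} found an inner bound, which Zhang and Berger \cite{ZB} enlarged with a layer common to both descriptions. For larger $l$, later schemes added refinement layers \cite{VKG}, random binning \cite{PPR}, and combinatorial message sharing with binning (CMSB) \cite{CMSB}. Shirani and Pradhan \cite{SP} generalized CMSB to the Sperner Set Coding (SSC) scheme, whose codebooks are indexed by antichains of decoders. Their main theorem \cite[Theorem~7]{SP} adds any number of groups of coset codes, with the sum of each group recovered at chosen decoders. They also gave examples in which such codes outperform SSC.

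Codewords of overlapping linear codes are dependent, and this complicates the analysis. In \cite{SP}, a covering lemma for two codes is obtained from Chebyshev's inequality by splitting a second moment into cases. A packing lemma needs a second calculation. The extension to many codes is outlined, and the last step is omitted. The gain over SSC is shown by eliminating the seventeen SSC codebooks in six steps.

In this paper we describe every code by its parity checks and bound the entropy of those checks (Lemma~\ref{lem:hash}). Conditioned on the source, this bound gives covering. Conditioned on what a decoder already knows, it gives packing. A list argument (Lemma~\ref{lem:code}) turns the two estimates into a code. The proof is the same for any number of codes, and it applies directly when the constraints hold with equality. For the gain over SSC, submodularity replaces the elimination of codebooks.

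The statement needs some care, apart from the slips listed in Remark~\ref{rem:read}. Theorem~7 of \cite{SP} imposes a covering bound on every set of linear combinations, including dependent sets. We prove this version, but it gives nothing beyond SSC (Remark~\ref{rem:same}). The version for one sum of two terms, \cite[Theorem~5]{SP}, omits the dependent sets, and it is false as stated (Example~\ref{ex:false}). Our Theorem~\ref{thm:main} omits the dependent sets for each sum whose families of decoders are pairwise disjoint. It therefore contains \cite[Theorem~7]{SP} and also yields the strict gain.

Several ideas here are borrowed. Hashing an i.i.d.\ sequence and then fixing a hash that is nearly independent of the source is the method of Yassaee, Aref and Gohari \cite{OSRB}. Muramatsu \cite{Mur} treats the MD problem with a related hashing construction. Applying one matrix to several sequences goes back to K\"orner and Marton \cite{KM}, and conditions indexed by subspaces appear in \cite{Lal,Lim}. The use of Jensen's inequality in Lemma~\ref{lem:hash} follows the privacy amplification argument of Bennett et al.\ \cite{BBCM}. We do not revisit the side results of \cite{SP}, namely the comparison of SSC with CMSB and the remaining examples, or the extension to quasi linear codes \cite{QLC}. Statement numbers and comments refer to the arXiv version of \cite{SP}. We have not checked them against the journal version or the later monograph \cite{PPS}.

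Sections~\ref{sec:not} and~\ref{sec:pre} fix the notation and state the region of \cite{SP}. Section~\ref{sec:main} proves achievability. Section~\ref{sec:ex} presents the two examples, and Section~\ref{sec:con} concludes. The proof of the gain over SSC is completed in the appendix.

\section{Definitions and Notation}\label{sec:not}

Random variables take finitely many values, and logarithms are to base $2$. We write $h_b$ for the binary entropy function, $p*p'=p(1-p')+p'(1-p)$, and $Y_{\bF}=(Y_a)_{a\in\bF}$. The unit vectors of $\F_q^m$ are $e_1,\dots,e_m$, and $\one$ is their sum.

The set of descriptions is $\mathsf L=\{1,\dots,l\}$. A \emph{decoder} is a nonempty set $\N\subseteq\mathsf L$. A \emph{Sperner family} is a family of subsets of $\mathsf L$ in which no member contains another. We let $\mathbf S_{\mathsf L}$ be the collection of Sperner families other than $\emptyset$, $\{\emptyset\}$ and $\{\mathsf L\}$.

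\section{Preliminaries}\label{sec:pre}

\subsection{Problem Statement}

The source $X^n$ consists of independent copies of $X$. Decoder $\N$ has a bounded nonnegative distortion function $d_\N$, extended to sequences by averaging.

\begin{Definition}
A vector $(R_i,D_\N)_{i,\N}$ is \emph{achievable} if the following holds for every $\epsilon>0$ and all large $n$. There are functions $J_1,\dots,J_l$ of $X^n$, with $J_i$ taking at most $2^{n(R_i+\epsilon)}$ values, such that for every decoder $\N$ some function $\hat X^n_\N$ of $(J_i)_{i\in\N}$ satisfies $\E\, d_\N(X^n,\hat X_\N^n)\le D_\N+\epsilon$.
\end{Definition}

By this definition, the set of achievable vectors is closed.

\subsection{Prior Works}

The scheme of \cite{SP} has a variable $U_{\mathcal M}$ for each $\mathcal M\in\mathbf S_{\mathsf L}$, together with $s\ge0$ \emph{summations}. Summation $b$ consists of a prime $q_b$, a random vector $V_b\in\F_{q_b}^{m_b}$ with $m_b\ge2$, and families $\mathcal A_{b,1},\dots,\mathcal A_{b,m_b+1}\in\mathbf S_{\mathsf L}$. These variables may have any joint distribution with $X$.

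We name the variables by \emph{labels}. A label is a family $\mathcal M\in\mathbf S_{\mathsf L}$ or a pair $(b,\alpha)$ with $0\ne\alpha\in\F_{q_b}^{m_b}$, and we put
\[
Y_{\mathcal M}=U_{\mathcal M},\qquad Y_{(b,\alpha)}=\alpha\cdot V_b .
\]
The labels $\mathcal M$, $(b,e_k)$ and $(b,\one)$ are called \emph{transmitted}. Their families are $\mathcal M$, $\mathcal A_{b,k}$ and $\mathcal A_{b,m_b+1}$, respectively. Decoder $\N$ recovers $Y_{\bM_\N}$, where $\bM_\N$ is the set of transmitted labels whose family contains a subset of $\N$. Let $\tM_\N=\bigcup_{\N'\subsetneq\N}\bM_{\N'}$. A label in $\bM_\N\setminus\tM_\N$ is \emph{new at} $\N$. The family of such a label contains $\N$ itself.

\begin{Definition}\label{def:region}
Choose variables as above and reconstruction functions $g_\N$. Choose a real number $\kappa_a$ for each label, with $\kappa_{(b,\alpha)}\ge\kappa_{(b,\one)}$, and numbers $\rho_{a,i}\ge0$ for each transmitted label $a$ and each $i\in\mathsf L$. Require the covering and packing bounds
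\begin{align}
H(Y_{\bF}|X)&\ge\sum_{a\in\bF}\kappa_a
 &&\text{for every set $\bF$ of labels},\label{eq:cov}\\
H(Y_{\bM_\N}|Y_{\bL})&\le\sum_{a\in\bM_\N\setminus\bL}\Big(\kappa_a+\sum_{i\in\N}\rho_{a,i}\Big)
 &&\text{for all $\N$ and }\tM_\N\subseteq\bL\subseteq\bM_\N .\label{eq:pack}
\end{align}
The region $\RD_{linear}$ is the closure of the set of all resulting vectors
\begin{equation}\label{eq:rd}
R_i=\sum_a\rho_{a,i},\qquad D_\N=\E\, d_\N\big(X,g_\N(Y_{\bM_\N})\big).
\end{equation}
The region $\RD_{SSC}$ is defined in the same way with $s=0$.
\end{Definition}

In the notation of \cite{SP}, $\kappa_a=\log q-r_{o,a}$ for a coset code of rate $r_{o,a}$, and $\kappa_{\mathcal M}=H(U_{\mathcal M})-r_{\mathcal M}$ for an unstructured code of rate $r_{\mathcal M}$. A combination $\alpha$ with support $\mathsf J$ is assigned the rate $r_{o,\alpha}=\sum_{k\in\mathsf J}r_{o,k}-r_{i,\mathsf J}$. By their condition (d), the nonnegative inner rates $r_{i,\mathsf J}$ do not increase with $\mathsf J$. Hence $r_{o,\alpha}\le r_{o,\one}$, which is our constraint on $\kappa$. Their covering bounds include \eqref{eq:cov}, and their packing bounds imply \eqref{eq:pack} because $r_{o,e_k}\le r_{o,k}$. We have dropped their other restrictions on the parameters and on $g_\N$, which can only enlarge the regions. Thus $\RD_{SSC}$ contains the regions of \cite[Theorems~3 and~4]{SP}, and $\RD_{linear}$ contains those of \cite[Theorems~6 and~7]{SP}, read as follows.

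\begin{Remark}\label{rem:read}
We correct three slips in the printed definitions.
\begin{enumerate}
\item The printed packing bounds count bins on descriptions that the decoder does not receive. This would allow lossless recovery from a description of rate zero. We sum over $i\in\N$, as the appendix of \cite{SP} does.
\item The printed $R_i$ omits the bins of the summands and sums. We charge for every bin sent.
\item The printed range of $m_b$ includes $1$. The sum is then the summand itself. It is an ordinary $U$-variable if its two families are disjoint, and otherwise one codebook is counted twice in a packing bound. We take $m_b\ge2$.
\end{enumerate}
\end{Remark}

\begin{Remark}\label{rem:same}
In fact $\RD_{linear}=\RD_{SSC}$. Merge the transmitted variables that have the same family, and add their values of $\kappa$ and of $\rho$. The bounds for the merged variables are among \eqref{eq:cov} and \eqref{eq:pack}. A gain from coset codes therefore requires dropping some covering bounds.
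\end{Remark}

\section{Achievable RD Region Using Linear Hashes}\label{sec:main}

\subsection{Main Results}

\begin{Definition}\label{def:star}
Summation $b$ is \emph{disjoint} if no decoder is a member of two of the families $\mathcal A_{b,1},\dots,\mathcal A_{b,m_b+1}$. A set $\bF$ of labels is \emph{admissible} if $\{\alpha:(b,\alpha)\in\bF\}$ is linearly independent for every disjoint summation $b$. The region $\RD^*$ is defined as $\RD_{linear}$ is, with arbitrary summations, except that \eqref{eq:cov} is required only for admissible $\bF$.
\end{Definition}

\begin{Theorem}\label{thm:main}
For every $l$, every finite-alphabet memoryless source and all bounded distortion functions, each vector in $\RD^*$ is achievable. In particular, so is each vector in $\RD_{linear}$ or $\RD_{SSC}$.
\end{Theorem}

\begin{Theorem}\label{thm:strict}
For the three-descriptions problem of Example~\ref{ex:gain} below, $\RD^*$ strictly contains $\RD_{SSC}$.
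\end{Theorem}

\subsection{The Entropy of Linear Hashes}

Let $Y$ be a finite list of \emph{blocks}, each a random vector over some prime field. A \emph{form} is a linear functional of one block, and it acts on sequences letter by letter. A \emph{space} $\T$ is a choice of one subspace of forms for each block. We write $Y_\T$ for the values of the forms in $\T$. The number $t$ of spaces is finite and does not depend on $n$.

A \emph{hash} is a pair $(\mathsf S,w)$, where $\mathsf S$ is a subspace of forms on one block, say over $\F_q$, and $w\ge0$ is a rate. It is given a uniformly random matrix $G$ over $\F_q$ of size $\lceil nw/\log q\rceil\times n$. Its \emph{value} at a sequence $y$ lists $G\alpha(y)$ for $\alpha$ in a basis of $\mathsf S$. The value takes $nw\dim\mathsf S+O(1)$ bits, and by linearity it determines $G\alpha(y)$ for every $\alpha\in\mathsf S$.

\begin{Lemma}\label{lem:hash}
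Let $(Y^n,Z^n)$ consist of independent copies of $(Y,Z)$. Take finitely many hashes $(\mathsf S_j,w_j)$, whose matrices $\bG$ are independent of each other and of $(Y^n,Z^n)$. Let $B=B(Y^n)$ be their joint value, and put
\[
\psi(\T)=\sum_jw_j\big(\dim\mathsf S_j-\dim(\mathsf S_j\cap\T)\big).
\]
Then
\[
H(B|Z^n,\bG)\ \ge\ n\min_\T\big\{H(Y_\T|Z)+\psi(\T)\big\}-O(\sqrt n).
\]
\end{Lemma}

\begin{proof}
Given sequences $y$ and $y'$, let $\T$ be the space of forms on which they agree. The vectors $\alpha(y-y')$ with $\alpha\in\mathsf S_j$ make up a subspace of $\F_q^n$ of dimension $d=\dim\mathsf S_j-\dim(\mathsf S_j\cap\T)$. A uniform row annihilates this subspace with probability $q^{-d}$. Hence $B(y')=B(y)$ with probability at most $2^{-n\psi(\T)}$. Grouping the sequences $y'$ according to $\T$ gives
\[
\E_{\bG}\sum_{y':\,B(y')=B(y)}P(y'|z)\ \le\ \sum_\T P(y_\T|z)\,2^{-n\psi(\T)}\ \le\ t\max_\T P(y_\T|z)\,2^{-n\psi(\T)} .
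\]
The sum over $y'$ is the conditional probability of the value $B(y)$ given $z$ and $\bG$. Apply $-\log$, use Jensen's inequality in $\bG$, and average over $(y,z)$:
\[
H(B|Z^n,\bG)\ \ge\ \E\min_\T\big\{-\log P(Y_\T^n|Z^n)+n\psi(\T)\big\}-\log t .
\]
For each of the $t$ spaces, $-\log P(Y^n_\T|Z^n)$ is a sum of $n$ bounded i.i.d.\ terms. Its mean absolute deviation from $nH(Y_\T|Z)$ is therefore $O(\sqrt n)$.
\end{proof}

\subsection{From Entropy Bounds to Codes}

In the next lemma, $B_0$ plays the part of the syndrome that defines the codebooks, and $B_i$ is the content of description $i$. We write $B_\N=(B_i)_{i\in\N}$.

\begin{Lemma}\label{lem:code}
Let $(X^n,Y^n)$ consist of independent copies of $(X,Y)$, and let each $Y_\N$ be a function of $Y$. Suppose that for every $n$ there are functions $B_0,\dots,B_l$ of $Y^n$ with values in sets $\mathsf B_0,\dots,\mathsf B_l$, where $\log|\mathsf B_0|=O(n)$ and $\log|\mathsf B_i|\le nR_i+o(n)$ for $i\ge1$. Suppose also that
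\begin{equation}\label{eq:two}
H(B_0|X^n)\ge\log|\mathsf B_0|-o(n),\qquad H(Y_\N^n|B_0,B_\N)=o(n)\quad\text{for all }\N.
\end{equation}
Then the rates $R_i$ are achievable with distortions $D_\N=\E\,d_\N(X,g_\N(Y_\N))$, for any functions $g_\N$.
\end{Lemma}

\begin{proof}
Fix $\epsilon>0$. For each $\N$ and each value of $(B_0,B_\N)$, list the values of $Y_\N^n$ that have conditional probability at least $2^{-n\epsilon}$. There are at most $2^{n\epsilon}$ of them. By Markov's inequality, $Y^n_\N$ is missing from its list with probability at most $H(Y_\N^n|B_0,B_\N)/(n\epsilon)=o(1)$. Call a pair of sequences $(x,y)$ \emph{good} if, for every $\N$, the sequence $y_\N$ is on its list and $d_\N(x,g_\N(y_\N))\le D_\N+\epsilon$. By the law of large numbers, $(X^n,Y^n)$ is good with probability $1-o(1)$.

Let $\Gamma(x)=\{B_0(y):(x,y)\text{ is good}\}$ and $\gamma(x)=\max\{1,|\Gamma(x)|\}$. Conditioning on whether the pair is good gives
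\[
H(B_0|X^n)\le1+\E\log\gamma(X^n)+o(1)\log|\mathsf B_0| .
\]
So the nonnegative variable $\log\big(|\mathsf B_0|/\gamma(X^n)\big)$ has mean $o(n)$. Also, $\Gamma(X^n)$ is nonempty with probability $1-o(1)$. By Markov's inequality, $|\Gamma(X^n)|\ge2^{-n\epsilon}|\mathsf B_0|$ with probability $1-o(1)$. A list of $\lceil n2^{n\epsilon}\rceil$ independent uniform points of $\mathsf B_0$ misses a set of this size with probability at most $e^{-n}$. We can therefore fix a list $\Lambda$ of that length which meets $\Gamma(X^n)$ with probability $1-o(1)$.

\smallskip\noindent\textbf{Encoding:} Given $x$, choose $y$ such that $(x,y)$ is good and $B_0(y)\in\Lambda$. If there is no such $y$, send arbitrary descriptions. Otherwise description $i$ carries $B_i(y)$ and a header. The header gives the position of $B_0(y)$ in $\Lambda$ and the position of each $y_\N$ in its list. It takes at most $2^ln\epsilon+O(\log n)$ bits.

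\smallskip\noindent\textbf{Decoding:} Decoder $\N$ obtains $B_0(y)$ from the header and receives $B_\N(y)$. These identify its list, from which it reads $y_\N$. It outputs $g_\N(y_\N)$. Since $d_\N$ is bounded, the expected distortion is at most $D_\N+\epsilon+o(1)$. As $\epsilon$ is arbitrary, the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

It suffices to treat a vector \eqref{eq:rd}. We may assume that every $\kappa_a$ is nonnegative. Indeed, replacing $\kappa_a$ by $\max\{\kappa_a,0\}$ preserves \eqref{eq:pack} and the constraint on $\kappa$. The new bound \eqref{eq:cov} for $\bF$ follows from the old one for $\{a\in\bF:\kappa_a>0\}$.

\smallskip\noindent\textbf{Codebook Generation:} Each disjoint summation $b$ contributes the block $V_b$. Every transmitted label $a$ outside these summations contributes a one-dimensional block $Y_a$ of its own, with its alphabet embedded in a prime field. Each transmitted label $a$ is then a nonzero form, whose span we denote by $\langle a\rangle$. Put $\mu_a=\kappa_{(b,\one)}$ if the label $a$ belongs to a disjoint summation $b$, and $\mu_a=0$ otherwise. Thus $0\le\mu_a\le\kappa_a$. Draw independent matrices $\bG$ for the following hashes.
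\begin{itemize}
\item $B_0$ consists of one hash of rate $\kappa_{(b,\one)}$ on all forms of $V_b$, for each disjoint summation $b$, and the hash $(\langle a\rangle,\kappa_a-\mu_a)$ for each transmitted $a$.
\item $B_i$, for $i\in\mathsf L$, consists of the hash $(\langle a\rangle,\rho_{a,i})$ for each transmitted $a$. It takes $nR_i+O(1)$ bits.
\end{itemize}

\noindent\textbf{Covering Bounds:} Let $\T$ be a space. In each block, choose a basis of $\T$ made of labels and containing every label $(b,e_k)$ of that block which lies in $\T$. The union $\bF$ of these bases is admissible, and it contains every transmitted $a\in\T$ with $\kappa_a>\mu_a$. Summing over the hashes in $B_0$ and using \eqref{eq:cov}, we get
\[
\sum_jw_j\dim(\mathsf S_j\cap\T)=\sum_{a\in\bF}\mu_a+\sum_{\text{transmitted }a\in\T}(\kappa_a-\mu_a)\le\sum_{a\in\bF}\kappa_a\le H(Y_\T|X).
\]
That is, $H(Y_\T|X)+\psi(\T)\ge\sum_jw_j\dim\mathsf S_j$ for every $\T$. Lemma~\ref{lem:hash} with $Z=X$ gives
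\begin{equation}\label{eq:A}
\log|\mathsf B_0|-H(B_0|X^n,\bG)=O(\sqrt n).
\end{equation}

\noindent\textbf{Packing Bounds:} Fix $\N$, and let $a$ be new at $\N$. Every hash in $(B_0,B_\N)$ whose subspace contains $a$ reveals the product $GY_a^n$, where $G$ is its matrix. The rates of these hashes add up to $\kappa_a+\sum_{i\in\N}\rho_{a,i}$. By disjointness, different labels new at $\N$ lie in different blocks, so no matrix is used twice. All these products together are therefore the value $B'$ of independent hashes on the lines $\langle a\rangle$.

Apply Lemma~\ref{lem:hash} to $B'$ with $Z=Y_{\tM_\N}$. Given $\T$, let $\bL=\tM_\N\cup\{a\in\bM_\N:a\in\T\}$. Then $\psi(\T)$ is exactly the right side of \eqref{eq:pack}, so
\[
H(Y_\T|Z)+\psi(\T)\ge H(Y_\bL|Z)+H(Y_{\bM_\N}|Y_\bL)=H(Y_{\bM_\N}|Z).
\]
Now $B'$ is a function of $(B_0,B_\N)$, and also a function of $(Y^n_{\bM_\N},\bG)$. Hence
\begin{equation}\label{eq:B}
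H(Y^n_{\bM_\N}|Y^n_{\tM_\N},B_0,B_\N,\bG)\le nH(Y_{\bM_\N}|Z)-H(B'|Z^n,\bG)=O(\sqrt n).
\end{equation}

\noindent\textbf{Fixing the Matrices:} The left sides of \eqref{eq:A} and \eqref{eq:B} are averages over $\bG$ of nonnegative quantities. Fix a value of $\bG$ for which the sum of these $2^l$ quantities is $O(\sqrt n)$. The chain rule gives
\[
H(Y^n_{\bM_\N}|B_0,B_\N)\le\sum_{\emptyset\ne\N'\subsetneq\N}H(Y^n_{\bM_{\N'}}|B_0,B_{\N'})+O(\sqrt n),
\]
so the left side is $O(\sqrt n)$ by induction on $|\N|$. Thus \eqref{eq:two} holds with $Y_\N=Y_{\bM_\N}$, and Lemma~\ref{lem:code} completes the proof.\qed

\section{Linear Coding Examples}\label{sec:ex}

\subsection{Gains Due to Shared Parity Checks}

The following problem and its linear scheme are Example~4 of \cite{SP}.

\begin{Example}\label{ex:gain}
Let $X$ be uniform on $\F_2^2$, and let $\ell_1(x)=x_1$, $\ell_2(x)=x_2$, $\ell_3(x)=x_1+x_2$. Decoder $\{i\}$ outputs a bit $\hat X_i$ and is charged its Hamming distance from $\ell_i(X)$. Decoder $\{i,j\}$ outputs $\hat X_{ij}\in\F_2^2$ and is charged the Hamming weight of $X+\hat X_{ij}$. Decoder $\{1,2,3\}$ is charged nothing. For $0<\delta<\frac12$ and $h=h_b(\delta)$, consider the vector
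\begin{equation}\label{eq:target}
R_1=R_2=R_3=1-h,\qquad D_{\{1\}}=D_{\{2\}}=\delta,\qquad D_{\{3\}}=\delta*\delta,\qquad D_{\{i,j\}}=2\delta .
\end{equation}
\end{Example}

Theorem~\ref{thm:strict} follows from the next two lemmas.

\begin{Lemma}
The vector \eqref{eq:target} belongs to $\RD^*$.
\end{Lemma}

\begin{proof}
Make every $U_{\mathcal M}$ constant, with zero parameters. Use one binary summation $V=X+E$, where $E$ is a pair of independent Bernoulli$(\delta)$ bits independent of $X$. Give $\ell_i(V)$ the family $\{\{i\}\}$, the parameter $\kappa=h$, and a bin of rate $1-h$ on description $i$ only. The summation is disjoint, so an admissible set contains at most two of its three labels. Given $X$, any one of the three variables has entropy at least $h$, and any two have joint entropy $2h$. This gives \eqref{eq:cov}. The only nontrivial bounds \eqref{eq:pack} read $1\le h+(1-h)$. Take $\hat X_i=\ell_i(V)$ and $\hat X_{ij}=V$.
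\end{proof}

\begin{Lemma}\label{lem:notssc}
The vector \eqref{eq:target} does not belong to $\RD_{SSC}$.
\end{Lemma}

\begin{proof}
See Appendix~\ref{app:ssc}.
\end{proof}

\subsection{Overlapping Families}

Theorem~5 of \cite{SP} concerns one summation of two terms with any three \emph{distinct} families, and it imposes \eqref{eq:cov} only on independent sets. The next example refutes that statement. It also shows that ``disjoint'' cannot be weakened to ``distinct'' in Definition~\ref{def:star}.

\begin{Example}\label{ex:false}
Let $l=3$, let $X$ be a uniform bit, and choose $\delta<\frac12$ with $h_b(\delta)=\frac12$. Let $E$ and $W$ be Bernoulli$(\delta)$, with $X,E,W$ independent. Take the summands $V=X+E$ and $V'=V+W$, whose sum is $W$. Give $V$, $V'$ and $W$ the families
\[
\{\{1,2\}\},\qquad \{\{1,2\},\{3\}\},\qquad \{\{1\}\},
\]
respectively, each with $\kappa=\frac12$. In \cite{SP} this corresponds to inner and outer rates $\frac12$. Let $U_{\{\{1,2\}\}}=V$, make the other $U_{\mathcal M}$ constant, and set every $\kappa_{\mathcal M}=0$. The only bin is a bin of $V'$, of rate $\frac12$, on description~3.

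Given $X$, each of $V,V',W$ has entropy at least $\frac12$, and any two have joint entropy $1$. So \eqref{eq:cov} holds for independent sets. The nontrivial packing bounds, at decoders $\{1\}$, $\{3\}$ and $\{1,2\}$, are
\[
H(W)\le\tfrac12,\qquad H(V')\le\tfrac12+\tfrac12,\qquad H(V,V'|W)\le\tfrac12+\tfrac12,
\]
and all three hold. Decoder $\{1,2\}$ would then attain Hamming distortion $\delta<\frac12$ with $R_1=R_2=0$, which is impossible. The last bound is at fault: once $W$ is known, the shared parity checks on $V$ and on $V'$ carry the same information.
\end{Example}

\section{Conclusion}\label{sec:con}

Two applications of one entropy inequality prove the SSC and coset-code inner bounds of \cite{SP}, read as in Remark~\ref{rem:read}. For disjoint summations, the same proof needs covering bounds only for independent combinations. This relaxation can fail for overlapping families, and in Example~\ref{ex:gain} it gives a strict gain over SSC.

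\appendix
\section{Proof of Lemma \ref{lem:notssc}}\label{app:ssc}

As in \cite{SP}, we use the fact that each pair of descriptions operates at the point-to-point limit.

\smallskip\noindent\textbf{Step 1:} We derive three inequalities that hold whenever \eqref{eq:cov}--\eqref{eq:rd} hold with $s=0$. Abbreviate $\bM_{\{i\}}$ and $\bM_{\{i,j\}}$ to $\bM_i$ and $\bM_{ij}$. Write $\kappa(\bF)$ and $\rho_i(\bF)$ for the sums of $\kappa_a$ and $\rho_{a,i}$ over $a\in\bF$. The function
\[
f(\bF)=H(Y_\bF)-\kappa(\bF)
\]
is submodular, and \eqref{eq:cov} says that $f(\bF)\ge I(X;Y_\bF)\ge0$. In particular, $f$ is subadditive. Taking $\bL=\tM_\N$ in \eqref{eq:pack} gives
\[
f(\bM_i)\le\rho_i(\bM_i),\qquad f(\bM_{ij})-f(\bM_i\cup\bM_j)\le(\rho_i+\rho_j)\big(\bM_{ij}\setminus(\bM_i\cup\bM_j)\big).
\]
By submodularity, $f(\bM_{ij})+f(\bM_i\cap\bM_j)\le R_i+R_j$. Let $\mathbf C$ be the union of the three sets $\bM_i\cap\bM_j$, and let $Q=Y_{\mathbf C}$. Subadditivity gives
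\[
f(\mathbf C)\le\sigma:=\sum_{i<j}\big(R_i+R_j-I(X;\hat X_{ij})\big).
\]
Since $\mathbf C\subseteq\bM_{ij}$ for every pair, we obtain
\begin{align}
I(X;Q,\hat X_i,\hat X_j,\hat X_{ij})&\le R_i+R_j,\label{eq:a}\\
I(X;Q)&\le\sigma.\label{eq:b}
\end{align}

Next let $A_i=Y_{\bM_i}$. Taking $\bL=\bM_i\cap\mathbf C$ in \eqref{eq:pack} gives $H(A_i|Q)\le\kappa(\bM_i\setminus\mathbf C)+R_i$. The sets $\bM_i\setminus\mathbf C$ are disjoint, so \eqref{eq:cov} for $\bM_1\cup\bM_2\cup\bM_3$ yields
\begin{align*}
\sum_i\big(H(A_i|Q)-R_i\big)&\le H(A_1,A_2,A_3|X)-\kappa(\mathbf C)\\
&\le H(\hat X_1,\hat X_2,\hat X_3|X)+\sum_iH(A_i|\hat X_i,Q)+H(Q)-\kappa(\mathbf C).
\end{align*}
Here $H(Q)-\kappa(\mathbf C)=f(\mathbf C)\le\sigma$, and $\hat X_i$ is a function of $A_i$. Therefore
\begin{equation}\label{eq:c}
\sum_i\big(H(\hat X_i|Q)-R_i\big)\le H(\hat X_1,\hat X_2,\hat X_3|X)+\sigma .
\end{equation}

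\noindent\textbf{Step 2:} We pass to the closure. Let $\Xi$ be the tuple of $X$ and the six reconstructions. Its alphabet is a fixed finite set. Consider the vector that lists the law of $\Xi$ and the entropies, conditional on $Q$, of all subtuples of $\Xi$. The distortions and the information terms in \eqref{eq:a}--\eqref{eq:c} are continuous functions of this vector. As the joint law of $\Xi$ and a finite $Q$ varies, the vector ranges over the convex hull of a continuous image of a simplex, which is compact. So if \eqref{eq:target} lies in $\RD_{SSC}$, then some $(\Xi,Q)$ with $X$ uniform satisfies \eqref{eq:a}--\eqref{eq:c} with exactly the rates and distortions \eqref{eq:target}. Assume this.

\smallskip\noindent\textbf{Step 3:} We identify the errors. The pair $E_{ij}=X+\hat X_{ij}$ has mean weight $2\delta$. Hence $H(E_{ij})\le2h$, with equality only if its two bits are independent Bernoulli$(\delta)$. But \eqref{eq:a} says that
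\[
H(E_{ij}|Q,\hat X_i,\hat X_j,\hat X_{ij})\ge2h .
\]
So $E_{ij}$ has this law and is independent of $(Q,\hat X_i,\hat X_j,\hat X_{ij})$. It follows that $I(X;\hat X_{ij})=2-2h$ and $\sigma=0$. By \eqref{eq:b}, $Q$ is independent of $X$.

Let $E_i=\ell_i(X)+\hat X_i$. For either $j\ne i$,
\[
E_i=\ell_i(E_{ij})+\big(\ell_i(\hat X_{ij})+\hat X_i\big)
\]
is a sum of two independent bits. Both $E_i$ and $\ell_i(E_{ij})$ equal $1$ with probability $D_{\{i\}}<\frac12$, so the second bit is zero almost surely. Thus $E_i=\ell_i(E_{ij})$. Since $(\ell_i,\ell_j)$ is a bijection of $\F_2^2$, we get $H(E_i,E_j)=2h$.

Moreover, $E_i$ is independent of $(Q,\hat X_i)$, while $\hat X_i+E_i=\ell_i(X)$ is uniform given $Q$. So $P(\hat X_i=1|Q)*D_{\{i\}}=\frac12$, which forces $H(\hat X_i|Q)=1$.

\smallskip\noindent\textbf{Step 4:} The left side of \eqref{eq:c} is now $3h$, and its right side is at most $H(E_1,E_2,E_3)$. By submodularity of entropy,
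\[
3h\le H(E_1,E_2,E_3)\le H(E_1,E_3)+H(E_2,E_3)-H(E_3)=4h-h_b(\delta*\delta).
\]
This is impossible, because $\delta<\delta*\delta<\frac12$ gives $h_b(\delta*\delta)>h$.\qed

\begin{thebibliography}{99}

\bibitem{EGC} A.~El Gamal and T.~M. Cover, ``Achievable rates for multiple descriptions,'' \emph{IEEE Trans. Inf. Theory}, vol.~28, no.~6, 1982.

\bibitem{ZB} Z.~Zhang and T.~Berger, ``New results in binary multiple descriptions,'' \emph{IEEE Trans. Inf. Theory}, vol.~33, no.~4, 1987.

\bibitem{VKG} R.~Venkataramani, G.~Kramer, and V.~K. Goyal, ``Multiple description coding with many channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, no.~9, 2003.

\bibitem{PPR} S.~S. Pradhan, R.~Puri, and K.~Ramchandran, ``$n$-channel symmetric multiple descriptions, Part I: $(n,k)$ source-channel erasure codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~1, 2004.

\bibitem{CMSB} E.~Akyol, K.~Viswanatha, and K.~Rose, ``Combinatorial message sharing and random binning for multiple description coding,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2012.

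\bibitem{SP} F.~Shirani and S.~S. Pradhan, ``An achievable rate-distortion region for multiple descriptions source coding based on coset codes,'' arXiv:1602.01911, 2016. Journal version: \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~5, pp.~3781--3809, 2018.

\bibitem{OSRB} M.~H. Yassaee, M.~R. Aref, and A.~Gohari, ``Achievability proof via output statistics of random binning,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~11, 2014. arXiv:1203.0730.

\bibitem{Mur} J.~Muramatsu, ``Distributed source coding, multiple description coding, and source coding with side information at decoders using constrained-random number generators,'' arXiv:2410.07939, 2024.

\bibitem{KM} J.~K\"orner and K.~Marton, ``How to encode the modulo-two sum of binary sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~2, pp.~219--221, 1979.

\bibitem{Lal} V.~Lalitha, N.~Prakash, K.~Vinodh, P.~V. Kumar, and S.~S. Pradhan, ``Linear coding schemes for the distributed computation of subspaces,'' arXiv:1302.5021, 2013.

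\bibitem{Lim} S.~H. Lim, C.~Feng, A.~Pastore, B.~Nazer, and M.~Gastpar, ``Towards an algebraic network information theory: Simultaneous joint typicality decoding,'' arXiv:1901.03274, 2019.

\bibitem{BBCM} C.~H. Bennett, G.~Brassard, C.~Cr\'epeau, and U.~M. Maurer, ``Generalized privacy amplification,'' \emph{IEEE Trans. Inf. Theory}, vol.~41, no.~6, 1995.

\bibitem{QLC} F.~Shirani, M.~Heidari, and S.~S. Pradhan, ``Quasi linear codes: Application to point-to-point and multi-terminal source coding,'' arXiv:1602.04521, 2016.

\bibitem{PPS} S.~S. Pradhan, A.~Padakandla, and F.~Shirani, ``An algebraic and probabilistic framework for network information theory,'' \emph{Found. Trends Commun. Inf. Theory}, vol.~18, no.~2, pp.~173--379, 2020.

\end{thebibliography}

\end{document}
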